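# Subpopulations that are hidden from the eigenvalues of genotype data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bryc, Bryc and Silverstein count subpopulations by comparing the eigenvalues of the uncentered sample covariance matrix with the cutoff $(1+F)/2$, where $F$ bounds the inbreeding coefficients. We show that, in the worst case and for large samples, this is exactly the signal strength needed by any rule that sees only these eigenvalues to a fixed relative accuracy. With $M$ individuals and $N\gg M^3\log^2N$ markers, the lower bound persists at a precision far finer than the spacing of the eigenvalues. For fixed large samples whose sizes satisfy an arithmetic condition, it persists at infinite precision: models with $K$ and $K+1$ subpopulations can be coupled to give identical eigenvalues with a probability that stays bounded away from zero as $N\to\infty$.

## 1. Introduction

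The number $K$ of subpopulations in a sample is often estimated from the eigenvalues computed in principal component analysis (PCA) of genotype data. Examples are the Tracy–Widom test (Patterson et al., 2006), the cutoff rule of Bryc et al. (2013), and eigenvalue ratios (Xu et al., 2021).

The literature gives two different accounts of the power of such methods. Patterson et al. (2006) predict that differentiation of order $1/\sqrt{MN}$ is detectable from $M$ individuals and $N$ markers, so that markers can replace individuals. The rule of Bryc et al. (2013) needs differentiation of order $1/M$, however many markers are typed. Their rule only counts eigenvalues above a conservative cutoff, so one might expect a more careful reading of the spectrum to close the gap.

In this paper we show that, in the worst case, neither the order $1/M$ nor its constant can be improved. Below the cutoff we construct models with $K\ge2$ and $K+1$ subpopulations whose entire spectra agree. The agreement is to any fixed relative accuracy when $M\le N$ and $M\to\infty$, and is much closer when $N\gg M^2\log N$. For suitable fixed sample sizes it is exact with positive probability. The exact construction starts from any joint site frequency spectrum that has a density and unequal heterozygosities.

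Known limits on eigenvalue tests concern weak spikes in a specified noise model (Onatski et al., 2013; Montanari et al., 2015). Dobriban (2017) showed that, when the null spectrum is specified, a spike that does not leave the bulk can still be detected with considerable power by using all eigenvalues. It is also known that unequal noise variances mask weak components (Landa et al., 2026) and affect PCA of genotypes (van Waaij et al., 2023). The absence of an outlier does not, however, rule out other uses of the spectrum. To our knowledge, no earlier result shows that the cutoff is optimal among all eigenvalue rules.

We borrow two ideas. Conjugation by rational orthogonal matrices comes from the theory of cospectral graphs (Godsil and McKay, 1982), and Van Werde (2026) computes the resulting cospectrality probabilities for uniform random matrices. Our Gaussian approximation follows the scheme that Reeves (2017) used for Gaussian projection matrices.

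Our bounds concern eigenvalues only. The examples are easy to resolve from the full data.

## 2. Methods

We use the model of Bryc et al. (2013). The data form an $M\times N$ matrix $C$ with independent entries in $\{0,1,2\}$, and subpopulation $r$ supplies $M_r$ rows. If its allele frequency at marker $j$ is $p=p_r(j)$ and its inbreeding coefficient is $f=F_{r,j}\in[0,F]$, then the genotype probabilities are
$$(1-p)^2+fp(1-p),\qquad 2p(1-p)(1-f),\qquad p^2+fp(1-p).$$
The mean is $2p$, and the variance $2(1+f)p(1-p)$ is at most
$$t=\frac{1+F}{2}\in[1/2,1].$$

Let $\Lambda_1\ge\dots\ge\Lambda_M$ be the eigenvalues of $CC'/(\sqrt M+\sqrt N)^2$. Put $m_{rs}=N^{-1}\sum_jp_r(j)p_s(j)$, and let $\lambda_K$ be the smallest eigenvalue of $Q=[\sqrt{M_rM_s}\,m_{rs}/M]$. The strength of the weakest signal is
$$L=\frac{4MN\lambda_K}{(\sqrt M+\sqrt N)^2}=\frac{\sigma_K(\mathbb EC)^2}{(\sqrt M+\sqrt N)^2},$$
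where $\sigma_K$ is the $K$-th singular value. Bryc et al. estimate $K$ by the number of $\Lambda_i$ above $t$. Their theorem treats $L\to\infty$, and their simulations indicate that $L>t$ is enough.

### 2.1. How a subpopulation is hidden

Let $h_r$ be the genotype variance in subpopulation $r$, averaged over markers. When $F=0$ this is the heterozygosity. Contrasts between members of subpopulation $r$ give $\mathbb ECC'/N$ the eigenvalue $h_r$ with multiplicity $M_r-1$.

Suppose that $h_1>h_2$. Take one individual fewer from subpopulation 1 and one more from subpopulation 2. This turns one eigenvalue $h_1$ into $h_2$. Now split subpopulation 2 into halves that differ just enough to raise the contrast between them from $h_2$ to $h_1$. After an adjustment of the large eigenvalues, the original spectrum is restored. The new model has an extra subpopulation, with $L\approx h_1-h_2$ when $N\gg M$.

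For centered Gaussian columns, rotation invariance would finish the argument. Genotypes are integers and have no such invariance, so the fluctuations or the arithmetic of the eigenvalues might still reveal the split. Most of our work addresses this possibility.

### 2.2. Summary

For each $\ell<t$ we obtain pairs of models with $K\ge2$ and $K+1$ subpopulations of comparable sizes, both with $L\ge\ell$.

| Regime | Agreement of the spectra under a coupling | Probability |
|---|---|---|
| $M\to\infty$, $M\le N$ | relative error $o(1)$ in each eigenvalue | $1-o(1)$ |
| $M\to\infty$, $N\gg M^2\log N$ | sum of all errors at most $M\log N/N$ | $1-o(1)$ |
| suitable fixed sample sizes, $N\to\infty$ | exact | bounded away from $0$ |

## 3. Results and Discussion

### 3.1. A simple model

Take $F=0$, six individuals and 30 markers. The table gives the number of markers with each vector of allele frequencies.

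| Sample sizes | Markers |
|---|---|
| $(3,3)$ | $16\times(\frac12,0)$, $\ 14\times(0,1)$ |
| $(2,2,2)$ | $16\times(\frac12,0,0)$, $\ 2\times(1,0,0)$, $\ 10\times(0,1,1)$, $\ 1\times(0,1,0)$, $\ 1\times(0,0,1)$ |

In both models $\mathbb ECC'$ has eigenvalues $168,56,8,8,0,0$. If this block of markers is repeated indefinitely, the two sample spectra therefore have the same limit.

### 3.2. Size of the hidden differentiation

If each half in Section 2.1 has $b$ members, their allele frequencies have mean squared difference $(h_1-h_2)/(2b)$. For $F=0$ this corresponds to
$$F_{ST}\approx\frac{h_1/h_2-1}{2b}.$$
To illustrate the scale, take $h_1=1.2\,h_2$ and $2b=122$, which gives $F_{ST}\approx0.0016$. With the $736{,}750$ markers of the HapMap analysis in Bryc et al. (2013), this is about 15 times the detection limit $1/\sqrt{2bN}$ predicted for the two halves on their own.

### 3.3. Practical comments

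The loss comes from discarding the eigenvectors. Suppose that $Q$ is nonsingular and all $M_r\ge2$. Then individuals $i$ and $k$ belong to the same subpopulation exactly when rows $i$ and $k$ of $\mathbb ECC'$ agree outside columns $i$ and $k$. Indeed, agreement across subpopulations $r\ne s$ would force $m_{rr}=m_{rs}=m_{ss}$. So for fixed $M$ and identically distributed markers, the entries of $CC'/N$ determine $K$ in the limit. Our results give a reason to correct the diagonal (Chen and Storey, 2015), or to equalize the variances of the rows (Landa et al., 2026), before computing eigenvalues.

## 4. Theory

Throughout, $F\in[0,1]$ and $K\ge2$ are fixed. Model 0 has $K$ subpopulations and model 1 has $K+1$. Superscripts indicate the model.

**Theorem 1.** *Let $M\to\infty$ with $M\le N$ and $M/N\to d\in[0,1]$.*

*(a) Let $t<t^*<\ell$. For any models with $K$ subpopulations and $L\ge\ell$, exactly $K$ of the $\Lambda_i$ exceed $t^*$ with probability tending to one.*

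*(b) Let $\ell<t$. There are models 0 and 1, with $L\ge\ell$ and all proportions $M_r/M$ bounded away from zero, such that with probability tending to one they have equally many nonzero eigenvalues. Moreover, $\max_i|\Lambda_i^{(1)}/\Lambda_i^{(0)}-1|\to0$ in probability, the maximum being over the nonzero eigenvalues.*

Thus for $\ell<t$ no rule can be guaranteed to succeed if its input may carry a fixed relative error. The next theorem allows much smaller errors.

**Theorem 2.** *Let $\ell<t$, and let $b$ be an integer with $b\to\infty$, $b\le M/(2K)$ and $N/(bM\log N)\to\infty$. There are models 0 and 1 with random allele frequencies in which every subpopulation has at least $b$ members and every realization has $L\ge\ell$. They can be coupled so that, with probability tending to one,*
$$\sum_{i=1}^M\big|\Lambda_i^{(0)}-\Lambda_i^{(1)}\big|\le\frac{M\log N}{N}.\tag{4.1}$$

**Remark 4.1.** Deleting one typical marker moves the spectrum by order $M/N$ in this distance. So the extra subpopulation has no more effect than the loss of $O(\log N)$ markers.

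Suppose that the eigenvalues are rounded to a grid of mesh $\eta\gg M\log N/N$, with a known uniformly random offset. On the event (4.1), the two rounded lists differ with probability at most $M\log N/(N\eta)\to0$. Hence every rule errs with probability at least $1/2-o(1)$ for some allele frequencies with $L\ge\ell$. The mean spacing in the bulk is of order $(MN)^{-1/2}$, so $\eta$ can be far below the spacing when $N\gg M^3\log^2N$.

For the exact result, the parameters of the markers are drawn independently from a law $\nu$. As $N\to\infty$ with $M$ fixed, $L$ then converges almost surely to a limit $L_\infty$. We let $M_r/M\to c_r>0$ and consider two settings.

* **Raw data.** All $F_{r,j}$ equal $F$, and $\nu$ is a law of $(p_1,\dots,p_K)$ with a density. Put $h_r=\int2(1+F)p_r(1-p_r)\,d\nu$. We observe the singular values of both $C$ and its column-centered version.
* **Standardized data.** Here $F>0$, and $\nu$ is a law of $(p_1,\dots,p_K,f)$ with a density on $[0,1]^K\times[0,F]$, where $f$ is the inbreeding coefficient at the marker. Markers that are monomorphic in the sample are discarded, and $N$ counts the others. We observe the singular values of the matrix with entries $(C_{ij}-2\hat p_j)/\sqrt{2\hat p_j(1-\hat p_j)}$, where $\hat p_j$ is the sample allele frequency. Put $\bar p=\sum_rc_rp_r$ and $h_r=\int(1+f)p_r(1-p_r)/(\bar p(1-\bar p))\,d\nu$.

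**Theorem 3.** *In either setting, suppose that $h_1>h_2$, and let $M\to\infty$ along sample sizes for which $M_2=2b-1$ is a perfect square. For each sufficiently large $M$ there are a law of marker parameters for $K+1$ subpopulations, of sizes $M_1-1,b,M_3,\dots,M_K,b$, and a number $\kappa_M>0$ with the following properties.*

*(i) For all sufficiently large $N$, this model and the given one can be coupled so that all observed singular values are identical with probability at least $\kappa_M$.*

*(ii) As $M\to\infty$, the new model has $L_\infty\to h_1-h_2$ for raw data, and $\liminf L_\infty>0$ for standardized data.*

**Remark 4.2.** By (i), the error probabilities of any rule under the two models add up to at least $\kappa_M$. So no function of the exact singular values is consistent for both as $N\to\infty$. For raw data, $h_1-h_2$ can be any number in $(0,t)$, while the given model has $L_\infty$ of order $M$.

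**Remark 4.3.** Unequal heterozygosities are needed. For raw data, suppose that all $h_r$ equal $h$ and $L_\infty>t$. Consider another model with nonsingular $Q$, all sizes at least two, and the same limiting spectrum. Its variances are eigenvalues not exceeding $t$, so they all equal $h$. In both models the number of subpopulations is then the rank of $\mathbb ECC'/N-hI$, so the numbers agree.

We write $\mathbf 1$ for a vector of ones. The symbols $O_P$ and $o_P$ denote bounds in probability.

### 4.1. Proof of Theorem 1

*Part (a).* Write $C=S+V$ with $S=\mathbb EC$. Lemma 2 of Bryc et al. (2013), which rests on a tail estimate of Couillet et al. (2011), gives
$$\|V\|\le(\sqrt t+o_P(1))(\sqrt M+\sqrt N).$$
The case $d=0$ follows by appending zero rows. Hence $\Lambda_{K+1}\le t+o_P(1)$.

Let the columns of $U_1$ and $U_2$ be the $K$ left and right singular vectors of $S$. Since $\mathbb E\|U_1'VU_2\|_F^2\le tK^2$,
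$$\sigma_K(C)\ge\sigma_K(U_1'CU_2)\ge\sigma_K(S)-O_P(1).$$
Thus $\Lambda_K\ge\ell-o_P(1)$.

*A common framework.* We use the following for both part (b) and Theorem 2. Fix a small $\epsilon<1/(100K)$ and put
$$a=M-Kb,\qquad n=\lfloor(1-2K\epsilon)N\rfloor.$$
Model 0 has subpopulations of sizes $a+1$ and $2b-1$. Model 1 has subpopulations of sizes $a,b,b$. Call a marker *private* to a group if its frequency is 1 in that group and 0 elsewhere. Both models have $K-2$ further subpopulations of size $b$, each with $\lfloor\epsilon N\rfloor$ private markers. These contribute the same eigenvalues to both models, and signals of order $bN$, so we ignore them.

All $F_{r,j}$ equal $F$, and frequencies that we do not specify are zero. Subpopulation 1 has frequency $1/2$ at the first $n$ markers. The genotypes of its first $a$ members at these markers form the matrix $\mathbf 1\mathbf 1'+V$, where now $V$ is $a\times n$ with independent entries satisfying
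$$\mathbb P(V_{ij}=1)=\mathbb P(V_{ij}=-1)=t/2,\qquad\mathbb P(V_{ij}=0)=1-t.\tag{4.2}$$

*Part (b).* Put
$$b=\lfloor3\epsilon M\rfloor,\qquad T=\lfloor\epsilon N\rfloor,\qquad k=\big\lfloor t(\sqrt n+\sqrt a)^2/(4b)\big\rfloor=o(N).$$
In model 0 give subpopulation 2 exactly $T$ private markers. It contributes the single nonzero eigenvalue $4(2b-1)T$ to $CC'$. In model 1 use $T$ markers private to the union of subpopulations 2 and 3, and $k$ more private to each. They contribute $4b(2T+k)$ and $4bk$. The smallest signal in model 1 is $4bk$, so $L\ge t(1-3K\epsilon)-12\epsilon\ge\ell$ for small $\epsilon$. In model 0, $L\to\infty$.

It remains to examine $A=\mathbf 1\mathbf 1'+V$. The largest eigenvalue of $AA'$ is $an(1+o_P(1))$, because $\|V\|=O_P(\sqrt n)$. With $\Pi=I-\mathbf 1\mathbf 1'/n$, the matrix $AA'-V\Pi V'$ is positive semidefinite of rank at most one. So the other eigenvalues of $AA'$ interlace those of $V\Pi V'$.

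We have $a/n\to y<1$. If $y>0$, the spectrum of $V\Pi V'/n$ converges to the Marchenko–Pastur law on $\mathcal I=[t(1-\sqrt y)^2,t(1+\sqrt y)^2]$, and its extreme eigenvalues converge to the ends of $\mathcal I$ (Bai and Silverstein, 2010; Xiao and Zhou, 2010, for the lower end). If $y=0$, appending independent rows shows that all these eigenvalues converge to $t$. The same statements hold with $a+1$ rows.

Since $4b\le4t\sqrt{an}$, the number $4bk/n$ is within $o(1)$ of $\mathcal I$. So in each model $CC'$ has two large eigenvalues, asymptotic to $an$ and $8bT$, and $a$ further nonzero eigenvalues. After division by $n$, the latter have the same limiting law in both models and lie within $o_P(1)$ of its support $\mathcal I$. Both ordered lists are therefore uniformly close to the quantile function of this law, which is continuous and bounded away from zero. ∎

### 4.2. Proof of Theorem 2

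Here subpopulations 2 and 3 will differ at a sparse random set of the first $n$ markers, and their contrast will imitate one member of subpopulation 1. The first lemma shows that sparse and dense vectors produce nearly the same Gaussian vector.

**Lemma 1.** *Let $V$ satisfy (4.2). Let $z$ be independent of $V$ and uniform among the vectors in $\{0,\pm1\}^n$ with exactly $k\ge2$ nonzero entries. There is an absolute constant $c$ such that, if $k\ge ca\log k$, one can construct $g\sim\mathcal N(0,I_a)$, independent of $V$, with*
$$\mathbb E\|Vz-\sqrt{tk}\,g\|^2\le c\,(ka^2/n+a\log k).$$

*Proof.* All constants are absolute. Put $\delta=c_1(\log k)/k$ and $\tau=1-\delta$, with $c_1\ge2$ chosen below. For large $c$ we have $\delta\le1/2$. Let $X=Vz/\sqrt{tk}$ and $Y=\sqrt\tau X+\sqrt\delta\,g_0$, where $g_0$ is an independent standard Gaussian vector. Let $f_V$ be the density of $Y$ given $V$, with respect to the standard Gaussian measure $\gamma_a$.

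Take an independent copy $\tilde z$ of $z$, and put $\tilde X=V\tilde z/\sqrt{tk}$. The rows of $V$ are independent, so
$$\mathbb E\int f_V^2\,d\gamma_a=\mathbb E\,\phi^a,\qquad\phi=\mathbb E[\mathcal K(X_1,\tilde X_1)\mid z,\tilde z],$$
where $\mathcal K$ is the Mehler kernel. With $w=u+iv$, a Gaussian integration gives
$$\mathcal K(x,\tilde x)=\frac1{\sqrt{1-\tau^2}}\exp\frac{2\tau x\tilde x-\tau^2(x^2+\tilde x^2)}{2(1-\tau^2)}=\frac1\pi\iint e^{-(1+\tau)u^2-\delta v^2+\sqrt\tau(wx+\bar w\tilde x)}\,du\,dv.$$
Let $\psi(s)=1-t+t\cosh s$ and $s_j=\sqrt{\tau/(tk)}\,(wz_j+\bar w\tilde z_j)$. Then
$$\phi=\frac1\pi\iint e^{-(1+\tau)u^2-\delta v^2}\prod_j\psi(s_j)\,du\,dv.\tag{4.3}$$

Put $\rho=z'\tilde z/k$. Since $t\ge1/3$, comparison of power series gives $|\psi(s)|\le\psi(\operatorname{Re}s)\le e^{t(\operatorname{Re}s)^2/2}$. Thus the integrand in (4.3) has modulus at most
$$e^{-(1-\tau\rho)u^2-\delta v^2}\le e^{-\delta|w|^2}.\tag{4.4}$$
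In particular, $\phi\le1/\delta\le k$.

Now suppose that $|\rho|\le1/2$. Near zero, $\log\psi(s)=ts^2/2+O(|s|^4)$. Also
$$\frac t2\sum_js_j^2=\tau(u^2-v^2)+\tau\rho|w|^2,$$
and at most $2k$ of the $s_j$ are nonzero. So for $|w|^2\le c_0k$, with $c_0\le1$ small, the integrand equals $e^{-(1-\tau\rho)|w|^2+\theta}$, where $|\theta|\le c_2|w|^4/k\le|w|^2/4$. Since $|e^\theta-1|\le|\theta|e^{|\theta|}$, this region contributes at most $(1-\tau\rho)^{-1}+O(1/k)$. By (4.4), its complement contributes at most $\delta^{-1}e^{-c_0\delta k}$, which is at most $1/k$ for $c_1=2/c_0$. Hence
$$\phi\le\exp(\tau\rho+\rho^2+c_3/k).$$

Let $J$ be the size of the intersection of the two supports. Given $J$, the variable $k\rho$ is a sum of $J\le k$ independent signs. Therefore $k^a\,\mathbb P(|\rho|>1/2)\le2k^ae^{-k/8}=O(1/k)$. With $G$ standard normal, and using $4a/k\le1/2$,
$$\mathbb E[e^{a\tau\rho+a\rho^2}\mid J]=\mathbb E[e^{(a\tau+\sqrt{2a}G)\rho}\mid J]\le\mathbb E[e^{(a^2+2aG^2)J/k^2}\mid J]\le e^{5a^2J/k^2}.$$
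The variable $J$ is hypergeometric with mean $k^2/n$, and its exponential moments are at most the binomial ones (Hoeffding, 1963). As $5a^2/k^2\le1$, this gives $\mathbb Ee^{5a^2J/k^2}\le e^{10a^2/n}$. By Jensen's inequality,
$$\mathbb E\int f_V\log f_V\,d\gamma_a\le\log\mathbb E\phi^a=O(a^2/n+a/k).$$

By the inequality of Talagrand (1996), the squared quadratic Wasserstein distance to $\gamma_a$ is at most twice the relative entropy. Applying it given $V$ yields $g$, independent of $V$, with $\mathbb E\|Y-g\|^2=O(a^2/n+a/k)$. Finally, $\mathbb E\|X-Y\|^2\le2a\delta$. ∎

Put $e=\mathbf 1/\sqrt a$, and let $R$ be an $(a-1)\times a$ matrix whose rows are an orthonormal basis of $e^\perp$. Let $\bar V=V'\mathbf 1/a$ be the vector of column means, and define
$$W=RVV'R',\qquad s=RV\bar V/(t\sqrt n).$$

**Lemma 2.** *Let $a\to\infty$ and $a/n\to0$. The coordinates $s_i$ of $s$ in an orthonormal eigenbasis of $W$ satisfy $\sum_is_i^4\to0$ in probability.*

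*Proof.* Let $Z=(VV'-tnI)/(t\sqrt{an})$. Its spectrum converges to the semicircle law (Bai and Yin, 1988). For an absolute constant $c$, we have $\|Z\|\le c$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1). Since $s=RZe$, it suffices to show that $\max_is_i^2\to0$.

Fix $w=x+i\eta$ with $|x|\le c$ and $0<\eta\le1$. The law of $V$ is invariant under sign changes of the rows. So $e'(Z-w)^{-1}e$ has the law of $\sigma'(Z-w)^{-1}\sigma/a$, where $\sigma$ is an independent vector of random signs. Given $Z$, this has mean $a^{-1}\operatorname{tr}(Z-w)^{-1}$ and variance at most $2/(a\eta^2)$. It therefore converges in probability to the Stieltjes transform $m(w)$ of the semicircle law, which satisfies $1/|m(w)|=|w+m(w)|\le c+2$.

Let $\mu_i$ be the eigenvalues of $RZR'$. The Schur complement formula reads
$$\frac1{e'(Z-w)^{-1}e}=e'Ze-w-\sum_i\frac{s_i^2}{\mu_i-w}.$$
Taking imaginary parts shows that, with probability tending to one, $s_i^2\le2\eta(c+3)$ whenever $|\mu_i-x|\le\eta$. Apply this at the points of a finite $\eta$-net of $[-c,c]$, and let $\eta\to0$. ∎

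For symmetric matrices of equal size, let $\Delta$ be the $\ell^1$ distance between their ordered spectra. By Lidskii's theorem, $\Delta$ is at most the trace norm of their difference.

**Lemma 3.** *Let $G=\begin{pmatrix}D&B'\\B&H\end{pmatrix}$ be symmetric, with $D$ positive definite and $D\succeq2\|H\|I$. Then $\Delta(G,D\oplus H)\le4\operatorname{tr}(BD^{-1}B')$.*

*Proof.* By Cauchy interlacing, the top eigenvalues of $G$ are at least those of $D$, and the remaining ones are at most those of $H$. The traces agree, so the total rise equals the total fall. With $h=\|H\|$,
$$G\succeq hI\oplus\big(H-B(D-hI)^{-1}B'\big).$$
So the total fall is at most $\operatorname{tr}B(D-hI)^{-1}B'\le2\operatorname{tr}BD^{-1}B'$. ∎

*Proof of Theorem 2.* **Step 1: the models.** Use the framework of Section 4.1, with $t(1-2K\epsilon)-\epsilon>\ell$. Let $U_1,U_2$ be independent and uniform on $[\epsilon N,2\epsilon N]$, and put $T_i=\lfloor U_i\rfloor$. In both models, $T_1$ markers are private to subpopulation 1. Another $T_2$ markers are private to subpopulation 2 in model 0, and to the union of subpopulations 2 and 3 in model 1. Denote the indicators of these two sets of markers by $\iota_1,\iota_2$.

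This completes model 0. At the first $n$ markers, the last member of its first subpopulation has genotypes $\mathbf 1+\zeta$, where $\zeta$ is an independent copy of a row of $V$.

For model 1, put $\alpha=a/(a+1)$. Take $k_0\sim\mathrm{Bin}(n,t)$ and $G\sim\mathcal N(0,1)$, independent of each other and of everything else, and set
$$\omega^*=\alpha\big(k_0-2\sqrt{tk_0/a}\;G+tn/a\big)=tn+O_P(\sqrt N).\tag{4.5}$$
Let $k=\lfloor\omega^*/(2b)\rfloor$ if $|\omega^*-tn|\le\epsilon N/2$, and let $k=\lfloor tn/(2b)\rfloor$ otherwise. Given $k$, draw $z$ as in Lemma 1. Subpopulation 2 has frequency 1 where $z_j=1$, and subpopulation 3 has frequency 1 where $z_j=-1$.

Write $|z|$ for the vector of absolute values, and extend vectors in $\mathbb R^n$ by zeros. After an orthogonal change of rows, the mean matrix of model 1 has the nonzero rows
$$\sqrt a(\mathbf 1+2\iota_1),\qquad\sqrt{2b}(|z|+2\iota_2),\qquad\sqrt{2b}\,z.$$
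Since $k=O(N/b)$, the cosines of the angles between these rows are $O(b^{-1/2})$ for every realization. The shortest row has squared length $2bk\ge tn-\epsilon N$. As $M/N\to0$, it follows that $L\ge\ell$ eventually. In model 0, $L$ is at least of order $b$.

Call two random spectra *equivalent* if they can be coupled at $\ell^1$ distance $o_P(M\log N)$. This relation is transitive, and it holds whenever the total variation distance tends to zero. It suffices to show that in both models the spectrum of $CC'$ is equivalent to one reference spectrum.

**Step 2: separating the two large eigenvalues.** An orthogonal change of rows reduces $C$ to the following $a+2$ rows, together with zero rows. Here $\bar V_+=(a\bar V+\zeta)/(a+1)$.

| | Model 0 | Model 1 |
|---|---|---|
| First large row | $\sqrt{a+1}(\mathbf 1+\bar V_++2\iota_1)$ | $\sqrt a(\mathbf 1+\bar V+2\iota_1)$ |
| Second large row | $2\sqrt{2b-1}\,\iota_2$ | $\sqrt{2b}(\lvert z\rvert+2\iota_2)$ |
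| $a-1$ rows | $RV$ | $RV$ |
| Last row | $\sqrt\alpha(\zeta-\bar V)$ | $\sqrt{2b}\,z$ |

Write their Gram matrix as in Lemma 3, with $D$ the block of the two large rows. In both models $\|H\|=O_P(N)$, and the diagonal entries of $D$ are
$$d_1=an+4aT_1+O_P(N),\qquad d_2=8bT_2+O(N).\tag{4.6}$$
The off-diagonal entry $\chi$ of $D$ is zero in model 0. In model 1 it satisfies $\chi^2\le8abk^2=O(aN^2/b)$. Hence, with probability tending to one, $D\succeq\frac12\operatorname{diag}(d_1,d_2)\succeq2\|H\|I$.

Let $B_1,B_2$ be the columns of $B$, and let $v_j$ be the columns of $V$. In model 1, the first $a-1$ entries of $B_1$ form the vector $\sqrt a\sum_j(1+\bar V_j)Rv_j$. The summands are independent, centered by exchangeability, and of norm at most $2\sqrt a$. The last entry of $B_1$ has second moment at most $8abk$. Thus
$$\mathbb E\|B_1\|^2=O(M^2N),\qquad\mathbb E\|B_2\|^2\le2abk+4b^2k=O(MN).$$
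In model 0 the first bound holds by the same argument with $a+1$ rows, and $B_2=0$. By Lemma 3, removing $B$ costs $O_P(M)$.

**Step 3: matching the large eigenvalues.** Replace $T_i$ by $U_i$ in $D$, at a cost $O(M)$. Condition on everything except $U_1,U_2$, which fixes $H$ and $\chi$. By (4.6), $(d_1,d_2)$ is then uniform on a rectangle whose vertices are within $O_P(N)$ of those of
$$\mathcal R=[an+4a\epsilon N,\ an+8a\epsilon N]\times[8b\epsilon N,\ 16b\epsilon N].$$
Both sides of $\mathcal R$ are much longer than $N$, and $d_1-d_2\ge aN/2$ with probability tending to one.

The map from $(d_1,d_2)$ to the eigenvalues of $D$ is injective. It moves each coordinate by at most $\chi^2/(d_1-d_2)=O(N/b)$, and its Jacobian is $(1+4\chi^2/(d_1-d_2)^2)^{-1/2}=1-o(1)$. So the conditional law of the two eigenvalues is within $o_P(1)$, in total variation, of the uniform law on $\mathcal R$. In both models we may therefore replace them by a uniform point of $\mathcal R$ that is independent of $H$.

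**Step 4: matching the bulk.** In both models $H=\begin{pmatrix}W&Y\\Y'&\omega\end{pmatrix}$. We show that its spectrum is equivalent to that of
$$H^*=\begin{pmatrix}W&t\sqrt n\,Rg\\t\sqrt n\,g'R'&\omega^*\end{pmatrix},$$
where $V$, $g\sim\mathcal N(0,I_a)$ and $\omega^*$ are independent. We use two facts. By Lidskii's theorem, errors of size $O_P(M\sqrt{\log N})$ in $Y$ and $\omega$ can be dropped. Also, multiplying the covariance of a nondegenerate Gaussian vector of dimension at most $a$ by $1+o(a^{-1/2})$ changes its law by $o(1)$ in total variation.

In model 1, $Y=\sqrt{2b}\,RVz$ and $\omega=2bk=\omega^*+O_P(M)$. The hypothesis on $N$ gives $k\gg a\log k$, so Lemma 1 applies conditionally on $\omega^*$. It yields
$$Y=\sqrt{2btk}\,Rg+O_P(M\sqrt{\log N}),$$
with $g$ independent of $(V,\omega^*)$. Since $2bk/(tn)=1+o_P(a^{-1/2})$, we may replace $\sqrt{2btk}$ by $t\sqrt n$. This gives $H^*$.

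In model 0, apply Lemma 1 to $\zeta$, conditionally on $k_0=\|\zeta\|^2\sim\mathrm{Bin}(n,t)$. It yields $V\zeta=\sqrt{tk_0}\,g+O_P(M\sqrt{\log N})$, with $g$ independent of $(V,k_0)$. Define $\omega^*$ by (4.5), using this $k_0$ and $G=e'g$, which is independent of $Rg$. Since $\zeta'\bar V=e'V\zeta/\sqrt a$, dropping the errors leaves
$$Y=\sqrt{\alpha tk_0}\,Rg-t\sqrt{\alpha n}\,s,\qquad\omega=\omega^*+\alpha(\|\bar V\|^2-tn/a).$$

Condition on $(V,k_0)$, so that $Y$ and $\omega$ are independent and Gaussian. The last term in $\omega$ is $O_P(\sqrt n/a)$, because $\mathbb E\bar V_j^4\le3/a^2$. The standard deviation of $\omega$ is of the larger order $\sqrt{n/a}$, so this term can be removed at a cost $o_P(1)$ in total variation. Also $\alpha k_0/(tn)=1+o_P(a^{-1/2})$, so we may take $Y=t\sqrt n\,(Rg-\sqrt\alpha\,s)$.

It remains to remove the shift $\sqrt\alpha\,s$, whose norm need not be small. In an eigenbasis of $W$, the spectrum of $H$ depends on $Y$ only through the absolute values of its coordinates. The likelihood ratio of the shifted absolute values to the unshifted ones is $\prod_ie^{-\alpha s_i^2/2}\cosh(\sqrt\alpha s_ig_i)$, where the $g_i$ are independent and standard normal. Its second moment is
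$$\prod_i\cosh(\alpha s_i^2)\le\exp\Big(\tfrac12\sum_is_i^4\Big),$$
which tends to 1 in probability by Lemma 2. So the shift is negligible in total variation, and we again obtain $H^*$. Dividing by $(\sqrt M+\sqrt N)^2$ gives (4.1). ∎

### 4.3. Proof of Theorem 3

Let $\xi$ be a column of the raw or standardized data, and let $x$ be the parameter of its marker. Let $\mathcal S$ be the space of symmetric $M\times M$ matrices, required in the standardized setting to annihilate $\mathbf 1$. For a partition $\mathcal P$ of the individuals into subpopulations, put $\Sigma_{\mathcal P}(x)=\mathbb E(\xi\xi'\mid x)$. In the standardized setting we also condition on the marker being retained.

Write $\mathcal E(\mathcal P)$ for the span of the indicators of the blocks. Write $\mathcal W_r(\mathcal P)$ for the vectors that are supported on block $r$ and sum to zero. Let $\mathcal S_{\mathcal P}$ consist of the matrices in $\mathcal S$ that act as a scalar $\eta_r$ on each $\mathcal W_r(\mathcal P)$. By exchangeability, $\Sigma_{\mathcal P}(x)\in\mathcal S_{\mathcal P}$.

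If $\beta_{rs}$ is the average entry in block $(r,s)$, then linear coordinates $\Phi$ on $\mathcal S_{\mathcal P}$ are given by the $\eta_r$ together with
$$\beta_{rs}\quad(r\le s)\quad\text{for raw data},\qquad\beta_{rs}-\beta_{r1}-\beta_{1s}+\beta_{11}\quad(2\le r\le s)\quad\text{for standardized data}.$$

Suppose that the proportions of the blocks have positive limits. For $\Sigma_{\mathcal P}(x)$, the $\eta_r$ are expected sample variances within blocks, and the $\beta_{rs}$ are expected products of block means. These random quantities are uniformly bounded, because $\|\xi\|^2\le4M$. By the law of large numbers, for interior $x$ the vector $\Phi(\Sigma_{\mathcal P}(x))$ converges as $M\to\infty$ to
$$\Phi_\infty(x)=\big(2(1+F)p_r(1-p_r),\ 4p_rp_s\big)\quad\text{or}\quad\Phi_\infty(x)=\frac{\big((1+f)p_r(1-p_r),\ 2(p_r-p_1)(p_s-p_1)\big)}{\bar p(1-\bar p)},$$
respectively.

**Lemma 4.** *Let $\mu$ be a parameter law with a density. There are finitely many interior parameters $x_i$ and a number $\delta>0$ such that, for large $M$, every $\Sigma\in\mathcal S_{\mathcal P}$ with $\|\Phi(\Sigma)-\int\Phi_\infty\,d\mu\|<\delta$ is a convex combination of the $\Sigma_{\mathcal P}(x_i)$.*

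*Proof.* The coordinates of $\Phi_\infty$ and the constant 1 are linearly independent. This is clear for raw data. For standardized data, the coefficient of $f$ in a linear relation eliminates the first group of coordinates. Setting all $p_r$ equal then eliminates the constant, and the remaining quadratic forms are independent.

Since these functions are rational, no nontrivial combination of them vanishes $\mu$-almost everywhere. By the supporting hyperplane theorem, $\int\Phi_\infty\,d\mu$ is interior to the convex hull of the values of $\Phi_\infty$ at interior parameters. The hull of finitely many values $\Phi_\infty(x_i)$ therefore contains a ball of some radius $2\delta$ about this point. If each value is moved by less than $\delta$, the hull still contains the ball of radius $\delta$. ∎

*Proof of Theorem 3.* Let $\mathcal P_0$ be the given partition. Move one individual from block 1 to block 2 to obtain $\mathcal P$. Then split the enlarged block into two halves of size $b$ to obtain $\mathcal P_1$. Let $\Sigma_0=\mathbb E\xi\xi'$ in the given model, with scalars $\eta_r$. Then $\Phi(\Sigma_0)\to\int\Phi_\infty\,d\nu$, and in particular $\eta_r\to h_r$. Discarding markers does not affect this limit, since the probability of retention tends to one.

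**Step 1: rational orthogonal matrices.** Let $E$ be the indicator of the enlarged block, and let $E_*$ be that of the moved individual. Put $y_0=(E-2bE_*)/\sqrt{M_2}$, and let $y_1$ be the difference of the indicators of the two halves. Both vectors are orthogonal to $E$ and have squared length $2b$. Both are rational, because $M_2$ is a square.

The reflection $O_0$ along $y_0-y_1$ is therefore rational. It fixes $\mathbf 1$ and $E$, and it exchanges $y_0$ and $y_1$. So it maps $\mathcal W_2(\mathcal P_0)$ onto the sum of the spaces $\mathcal W$ of the two halves, and it fixes every other $\mathcal W_r(\mathcal P_1)$ pointwise.

Let $\mathcal O$ be the set of products $O_1O_0$, where $O_1$ is orthogonal and is the identity on the orthogonal complement of $\mathcal E(\mathcal P_1)\cap\mathbf 1^\perp$. Every $O\in\mathcal O$ fixes $\mathbf 1$ and satisfies $O\Sigma_0O'\in\mathcal S_{\mathcal P_1}$. Rational matrices are dense in $\mathcal O$. Indeed, $O_1$ is a product of reflections along vectors of a subspace with a rational basis, and these vectors can be approximated by rational ones.

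**Step 2: the new model.** Let $v$ be the unit contrast between the moved individual and the rest of block 1, and put $u=y_1/\sqrt{2b}$. Taking orthogonal complements shows that $O_0$ maps $\mathcal E(\mathcal P_0)\oplus\mathbb Rv$ onto $\mathcal E(\mathcal P_1)=\mathcal E(\mathcal P)\oplus\mathbb Ru$.

Choose $O_*\in\mathcal O$ that sends $v$ to $u$ and maps $\mathcal E(\mathcal P_0)$ to $\mathcal E(\mathcal P)$ as follows. In the bases of normalized indicators, it rotates the first two coordinates so that $(\sqrt{M_1},\sqrt{M_2})$ goes to $(\sqrt{M_1-1},\sqrt{M_2+1})$. This map fixes $\mathbf 1$, and the angle of rotation is $O(1/M)$. Since $\Sigma_0v=\eta_1v$,
$$O_*\Sigma_0O_*'=A+(\eta_1-\eta_2)uu',\qquad A\in\mathcal S_{\mathcal P},\qquad\Phi(A)\to\int\Phi_\infty\,d\nu.\tag{4.7}$$

Let $\pi$ be the uniform law on $[1/4,3/4]^{K+1}$, with an independent uniform $f\in[0,F]$ in the standardized setting. By symmetry between the halves,
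$$\Sigma_\pi:=\int\Sigma_{\mathcal P_1}(x)\,d\pi=A_\pi+\theta uu',\qquad A_\pi\in\mathcal S_{\mathcal P},$$
where $\Phi(A_\pi)$ is bounded. The quantity $u'\Sigma_\pi u$ is $b/2$ times the expected squared difference between the means of the halves, so $\theta/M$ has a positive limit. Put $\varepsilon=(\eta_1-\eta_2)/\theta$, which is positive and of order $1/M$.

For $O\in\mathcal O$, let $\Xi=O\Sigma_0O'-O_*\Sigma_0O_*'$. By (4.7),
$$O\Sigma_0O'=(1-\varepsilon)\,\frac{A-\varepsilon A_\pi}{1-\varepsilon}+\frac\varepsilon2\,\Sigma_\pi+\frac\varepsilon2\Big(\Sigma_\pi+\frac2\varepsilon\,\Xi\Big).\tag{4.8}$$
Choose $O$ rational with $\|\Xi\|\le M^{-2}$. Lemma 4, applied to $\mathcal P$ and $\nu$, shows that the first matrix on the right is a mixture of matrices $\Sigma_{\mathcal P}(x)$. These are matrices $\Sigma_{\mathcal P_1}(x)$ with equal frequencies in the two halves. Lemma 4, applied to $\mathcal P_1$ and $\pi$, shows that the last matrix is also a mixture.

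Thus (4.8) defines a parameter law for $\mathcal P_1$ under which
$$\Sigma_1:=\mathbb E\xi\xi'=O\Sigma_0O'.\tag{4.9}$$
In the standardized setting this is the law among retained markers. To obtain the law before discarding, weight it by the reciprocal of the retention probability and normalize. For large $M$, the weight lies in $[1,2]$ on the support.

**Step 3: the signal.** The new parameter law dominates $\varepsilon\pi/4$. Its matrix of second moments therefore satisfies $[m_{rs}]\succeq\varepsilon I/192$, which gives $\liminf L_\infty>0$.

For raw data, $4MQ$ represents on $\mathcal E(\mathcal P_1)$ the matrix $\Sigma_1$ minus the diagonal matrix of genotype variances. By (4.7), up to the error $\Xi$, it has the eigenvalue $\eta_1-\eta_2=h_1-h_2$ at $u$. Its other eigenvalues are of order $M$, because $[\int p_rp_s\,d\nu]$ is positive definite. This proves (ii).

**Step 4: exact coincidence.** Fix $M$, and let $q=\dim\mathcal S$. In model $i$, the Gram matrix $G_i$ is a sum of $N$ independent copies of $\xi\xi'$, which takes finitely many rational values. These values span $\mathcal S$, as is seen from the genotype columns with one or two entries equal to 2 and all others zero. So they generate a lattice $\Gamma_i$ of full rank. They also include zero, which comes from the zero column for raw data and from the all-heterozygous column for standardized data.

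Under these conditions the lattice local limit theorem applies (Bhattacharya and Ranga Rao, 1976, Section 22). It states that, uniformly in $y\in\Gamma_i$,
$$N^{q/2}\,\mathbb P(G_i=y)=\varphi_i\big((y-N\Sigma_i)/\sqrt N\big)+o(1),$$
where $\varphi_i$ is a positive multiple of a nondegenerate Gaussian density. Hence for some $c>0$ and all large $N$, we have $\mathbb P(G_i=y)\ge cN^{-q/2}$ whenever $y\in\Gamma_i$ and $\|y-N\Sigma_i\|_F\le\sqrt N$.

Since $O$ is rational, $\Gamma_0\cap O'\Gamma_1O$ is a lattice of full rank. For some $\tilde c>0$ and all large $N$, it has at least $\tilde cN^{q/2}$ points $y$ within distance $\sqrt N$ of $N\Sigma_0$. By (4.9), each $OyO'$ is then within $\sqrt N$ of $N\Sigma_1$. Therefore
$$\sum_y\min\{\mathbb P(G_0=y),\ \mathbb P(G_1=OyO')\}\ge c\tilde c=:\kappa_M.$$
A maximal coupling gives $G_1=OG_0O'$ with probability at least $\kappa_M$. Since $O\mathbf 1=\mathbf 1$, the matrix $O$ commutes with centering, so the centered spectra agree on the same event. This proves (i). ∎

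## 5. Conclusion

For rules that read only the eigenvalues of $CC'$, to the accuracies in Theorems 1 and 2, the worst-case threshold is $L=(1+F)/2$. When $N\gg M$ this reads $\lambda_K\approx(1+F)/(8M)$. The dependence on individuals rather than markers found by Bryc et al. (2013) is therefore a property of the spectrum, and no better use of the eigenvalues removes it.

The three lower bounds have different limitations. The examples in Theorems 1 and 2 contain genetically uniform subpopulations, and Theorem 2 gives subpopulations of comparable sizes only when $N\gg M^2\log N$. Theorem 3 allows general site frequency spectra, but its overlap $\kappa_M$ depends on $M$. We do not expect a bound uniform in $M$, in view of the result that almost all graphs are determined by their generalized spectrum (Xiang, 2026). For standardized data we assume unknown inbreeding with $F>0$, and we have not determined the best constant.
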